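# Honest confidence bands in logistic regression: when they can shrink, and how fast

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let X take values in a k-dimensional linear space and let $\mathsf P(Y=1\mid X=x)=\phi(\theta x)$, with a known link $\phi$ and an unrestricted $\theta$. We study confidence intervals for this probability that are honest, that is, valid at a fixed level for every $\theta$ and x. For every link and every distribution μ of X we find the limit of their minimax mean width. It is zero exactly when μ satisfies the condition under which Kazakeviciute and Olivo proved uniform consistency of the logistic classifier. If $\phi$ and $1-\phi$ are log-concave, we construct a simultaneous band that does not use μ and matches the two-point lower bound at every μ, θ and x, up to a factor of order k in the sample size. For the logistic link with an intercept and log-concave covariates, we determine the minimax mean width up to constants and the same factor. It is of order $n^{-\min(1/2,\,2/k)}$ for covariates uniform in a ball of fixed dimension. For Gaussian covariates of growing dimension, it tends to zero if and only if $(\log n-k/2)/\sqrt k\to\infty$.**

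***Index Terms*—Logistic classifier, honest confidence bands, Helly's theorem, halfspace depth.**

## I. Introduction

Let E be a real linear space of dimension k, let X be a random element of E with distribution μ, and let $Y\in\{0,1\}$ be its label. We observe n independent copies $(X_i,Y_i)$ and assume that $p(x)=\mathsf P(Y=1\mid X=x)$ belongs to

$$P(E)=\{p_\theta\mid\theta\in E'\},\qquad p_\theta(x)=\phi(\theta x).$$

The link $\phi$ is an increasing homeomorphism of $[-\infty,\infty]$ onto $[0,1]$. The set of pointwise limits of sequences from $P(E)$ is denoted by $\bar P(E)$. We use the distances given by

$$d(p,q)=\int|p-q|\,\mathrm d\mu,\qquad h^2(p,q)=1-\int\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)\mathrm d\mu .$$

Kazakeviciute and Olivo [13] proved that the maximum-likelihood estimator is consistent in d, uniformly in p, under the following condition.

**(C)** For each $p\in\bar P(E)$ there is a set of full μ-measure on which p agrees with every $p'\in\bar P(E)$ such that $d(p,p')=0$.

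They asked how restrictive (C) is and whether it can be avoided. If any point estimator is allowed, it can: a standard minimum-distance estimator has risk $O(\sqrt{k/n})$ for every μ (see Section III). But their reason for seeking uniformity was to have an error guarantee that does not involve the unknown p. The user of a classifier needs such a guarantee at the particular x being classified. We show that (C) is exactly the condition for this, and we find how accurate the guarantee can be.

Fix $\alpha\in(0,1)$. A *band* assigns to each x a closed, possibly empty, interval $B(x)\subset[0,1]$. It depends measurably on x, on the sample and possibly on auxiliary randomness. It is *pointwise honest* if

$$\mathsf P_p\{p(x)\in B(x)\}\ge1-\alpha\quad\text{for all }p\in P(E),\ x\in E.$$

It is *simultaneously honest* if, for all $p\in P(E)$, it covers $p(x)$ at all x at once with probability at least $1-\alpha$. Define

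$$W_n(\mu)=\inf_B\ \sup_{p\in P(E)}\mathsf E_p\int|B(x)|\,\mu(\mathrm dx),$$

where $|\cdot|$ is length and B ranges over pointwise honest bands, which may depend on μ. Define $W_n^*(\mu)\ge W_n(\mu)$ in the same way with simultaneously honest bands.

An *orientation* is an odd Borel function $s\colon E\to\{-1,0,1\}$ that vanishes only at 0 and for which $\{s=1\}$ is a convex cone. An example is the sign of the first nonzero coordinate in some basis. Write $x^s=s(x)x$ and, for independent $X_0,X_1,\dots$ with distribution μ, set

$$\gamma(\mu)=\sup_s\ \mathsf P\{X_0^s\notin\operatorname{cone}(X_1^s,X_2^s,\dots)\}.$$

The cone consists of finite nonnegative combinations, and no closure is taken. Note that $\gamma$ does not involve the link.

**Theorem 1.** *For every link and every μ, we have $W_n(\mu)\ge(1-\alpha)\gamma(\mu)$ for all n, and*

$$\lim_{n\to\infty}W_n(\mu)=\lim_{n\to\infty}W^*_n(\mu)=(1-\alpha)\gamma(\mu).$$

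*Moreover, $\gamma(\mu)=0$ if and only if* (C) *holds.*

For example, $\gamma(\mu)=1$ whenever the model contains an intercept, a continuous covariate and its square (Section VII).

The next theorem concerns each individual μ, p and x. Let $I_p(x,\epsilon)$ be the closure of

$$\{q(x)\mid q\in P(E),\ h^2(p,q)\le\epsilon\}.\tag{1}$$

The set (1) is an interval, because $h(p,q)$ does not increase when the parameter of q moves along a segment towards that of p.

Put $m=\max(2k,\lceil\log(1/\alpha)\rceil)$. Form $2m$ disjoint blocks of $\lfloor n/(2m)\rfloor$ observations, and let $\ell_j(\theta)$ be the log-likelihood of the labels in block j. *Reject* θ if there is a $\theta'$ such that

$$\ell_j(\theta')>\ell_j(\theta)+7\quad\text{for at least }m\text{ blocks }j.\tag{2}$$

Let $\hat\Theta$ be the set of parameters that are not rejected. Let $\hat B(x)$ be the smallest closed interval containing $\{p_\theta(x)\mid\theta\in\hat\Theta\}$.

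**Theorem 2.** *Let $\log\phi$ and $\log(1-\phi)$ be concave, as for the logistic and probit links. For every μ, n, $p\in P(E)$ and $x\in E$ the following hold.*

1) *The band $\hat B$ is simultaneously honest, even conditionally on $X_1,\dots,X_n$.*

2) *For all $t\ge0$,*
$$\mathsf P_p\big\{\hat B(x)\subset I_p\big(x,\,8(4m+t)/n\big)\big\}\ge1-2\mathrm e^{-t}.$$

3) *Every pointwise honest band B satisfies, for all $\epsilon>0$,*
$$\mathsf P_p\{B(x)\supset I_p(x,\epsilon)\}\ge1-2\alpha-2\sqrt{2n\epsilon},$$
$$\mathsf E_p|B(x)|\ge(1-\alpha-\sqrt{2n\epsilon})\,|I_p(x,\epsilon)|.$$

Thus a single band competes with intervals tailored to μ, p and x, at the cost of a factor of order k in the sample size. We show in Section VI that simultaneous bands cannot avoid this factor in general.

To obtain explicit rates, let $\phi(t)=1/(1+\mathrm e^{-t})$ and $X=(1,Z)$ with $Z\in\mathbb R^{k-1}$, $k\ge2$. Let ξ be independent of Z with distribution function $\phi$, and put $V=(Z,\xi)$. The *depth* $D(v)$ is the infimum of $\mathsf P\{V\in G\}$ over closed halfspaces G containing v. Define

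$$w(\epsilon)=\mathsf P\{D(V)\le\epsilon\},\qquad R(\epsilon)=\min(1,\sqrt{k\epsilon})+w(\epsilon).$$

**Theorem 3.** *Let the link be logistic and $X=(1,Z)$, where Z has a log-concave density. There are positive constants depending only on α such that, for all $k\ge 2$ and n,*

$$c_\alpha R(1/n)\le W_n(\mu)\le W_n^*(\mu)\le C_\alpha R(k/n).$$

*The upper bound is attained by $\hat B$. For fixed k, the two bounds are of the same order.*

Hence honest intervals in this parametric model can shrink much more slowly than $n^{-1/2}$, and their worst-case mean width becomes small only when n is exponential in k (Corollary 1).

Classical bands for the logistic curve [12] are asymptotic at a fixed θ. Finite-sample confidence sets such as those of [15] use a bound on the parameter. The closest result without such restrictions is due to Chardon, Pathak and Zhivotovskiy [7]. They show that, for $n\ge k\ge3$, likelihood-ratio sets are honest for all designs with a threshold of order $k\log(\mathrm en/k)+\log(1/\alpha)$, and that this threshold cannot be lowered. Theorem 2 reaches the scale $k+\log(1/\alpha)$ at each x, for every design distribution, by using a different statistic. Barber [3] gives lower bounds on width when no model is assumed, whereas ours hold inside a correct parametric model.

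Several ideas come from earlier work. The benchmark (1) is a local form of the modulus of Donoho and Liu [9], used as in [5]. Rule (2) is a median-of-means comparison in the spirit of [17], and we analyse it by the support-constraint argument of scenario optimization [6]. For noiseless labels, quantities like γ appear in selective classification [10] and as the disagreement core in active learning [11]. The function w measures the wet part of [2].

Section II relates γ to (C). Sections III and IV prove Theorems 1 and 2. Section V contains two geometric lemmas, from which Section VI derives Theorem 3 and its consequences. Section VII discusses examples and limitations. Probability spaces are completed, so events defined by a quantifier over θ or x are measurable. The letters c and C denote positive absolute constants that may change from line to line.

## II. Properties of γ(μ)

We use Lemma 1 of [13] in the following form: *every sequence in $P(E)$ has a subsequence that converges pointwise to an element of $\bar P(E)$.*

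For an orientation s, let $N_s$ be the set of x for which the event $\{x^s\in\operatorname{cone}(X_1^s,X_2^s,\dots)\}$ has probability 0. If $x\notin N_s$, then some finite number of observations puts $x^s$ in the cone with positive probability. Repeating this on independent blocks shows that the event has probability 1. Therefore

$$\gamma(\mu)=\sup_s\mu(N_s).$$

Note that $0\notin N_s$.

**Lemma 1.** *For every $p\in\bar P(E)$ there is an orientation s such that $p'(x)=p(x)$ for all $x\notin N_s$ and all $p'\in\bar P(E)$ with $d(p,p')=0$.*

*Proof:* The function $\lambda=\phi^{-1}\circ p$ is a pointwise limit of linear forms. Hence it is odd, $F=\{|\lambda|<\infty\}$ is a subspace, and

$$\lambda\Big(\sum a_ix_i\Big)=\sum a_i\lambda(x_i)\quad\text{if all }a_i>0\text{ and all }\lambda(x_i)>-\infty.\tag{3}$$

Let $s=\operatorname{sign}\lambda$ outside F. On F, let s be the sign of the first nonzero coordinate in a basis of F. By (3), s is an orientation, and $\lambda(x^s)>-\infty$ for all x.

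Fix $x\notin N_s$ and $p'$, and put $\lambda'=\phi^{-1}\circ p'$. Almost surely, $\lambda'(X_i)=\lambda(X_i)$ for all i and $x^s$ is a finite nonnegative combination of the $X_i^s$. Take one such realization. Applying (3) to λ and $\lambda'$ gives $\lambda'(x^s)=\lambda(x^s)$, so $p'(x)=p(x)$. ■

Let $p_s$ equal 1 on $\{s=1\}$, 0 on $\{s=-1\}$ and $\phi(0)$ at the origin.

**Lemma 2.** *For every $x\in N_s$, $u\in(0,1)$ and $\eta>0$ there is $q\in P(E)$ with $q(x)=u$ and $d(q,p_s)<\eta$.*

*Proof:* The sets $A_\theta=\{z\ne0\mid\theta z^s\le0\}$ form a Vapnik–Chervonenkis (VC) class. By the uniform law of large numbers, we can fix a realization and an integer j such that $x^s\notin\operatorname{cone}(X_1^s,\dots,X_j^s)$ and every $A_\theta$ containing none of $X_1,\dots,X_j$ has measure less than η.

By Farkas' lemma, some $\theta_1$ is negative at $x^s$ and nonnegative at $X_1^s,\dots,X_j^s$. The convex hull of $x^s$ and the nonzero $X_i^s$, $i\le j$, lies in $\{s=1\}$ and so misses 0. Hence some $\theta_2$ is positive at all these points. For a suitable $a>0$, the form $\theta=\theta_1+a\theta_2$ vanishes at x. It is positive at the nonzero $X_i^s$, so $\mu(A_\theta)<\eta$.

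Choose $\theta_3$ with $\theta_3x=\phi^{-1}(u)$. Then $p_{t\theta+\theta_3}(x)=u$ for all t, and $p_{t\theta+\theta_3}\to p_s$ outside $A_\theta$ as $t\to\infty$. It remains to take t large. ■

**Lemma 3.** *Condition* (C) *holds if and only if $\gamma(\mu)=0$.*

*Proof:* If $\gamma(\mu)=0$, then (C) follows from Lemma 1. Suppose that $\mu(N_s)>0$. By Lemma 2 and passage to a subsequence, for each $x\in N_s$ and $u\in(0,1)$ there is $p_{x,u}\in\bar P(E)$ with $p_{x,u}(x)=u$ and $d(p_{x,u},p_s)=0$. Let p be any one of these functions. Every set of full measure contains some $x\in N_s$. For $u\ne p(x)$, the function $p_{x,u}$ differs from p at x, so (C) fails. ■

For $p\in\bar P(E)$ and $r>0$ denote

$$\Delta(p,r)=\int\operatorname{diam}\{q(x)\mid q\in P(E),\ d(p,q)\le r\}\,\mu(\mathrm dx).$$

**Lemma 4.** $\lim_{r\to0}\sup_{p\in P(E)}\Delta(p,r)\le\gamma(\mu)$.

*Proof:* First fix $p\in\bar P(E)$ and take s from Lemma 1. Let $x\notin N_s$, $q_j\in P(E)$ and $d(q_j,p)\to0$. Every pointwise limit of a subsequence of $(q_j)$ equals $p(x)$ at x, so $q_j(x)\to p(x)$. Thus the integrand of $\Delta(p,r)$ tends to 0 outside $N_s$, and $\lim_{r\to0}\Delta(p,r)\le\gamma(\mu)$.

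Now take any $p_j\in P(E)$ and $r_j\to0$. Passing to a subsequence, we may suppose that $p_j\to p\in\bar P(E)$ pointwise. For each $r>0$, eventually $\Delta(p_j,r_j)\le\Delta(p,r)$. The claim follows. ■

## III. The limiting width

For any Borel functions $p,q\colon E\to[0,1]$, the standard bounds on total variation between product measures give, for every event A,

$$|\mathsf P_p(A)-\mathsf P_q(A)|\le\min\big(nd(p,q),\sqrt{2n}\,h(p,q)\big).\tag{4}$$

We also use Pratt's identity [18], which is an instance of Fubini's theorem:

$$\mathsf E_p|B(x)|=\int_0^1\mathsf P_p\{u\in B(x)\}\,\mathrm du.\tag{5}$$

Replacing $P(E)$ by $\bar P(E)$ would change neither honesty nor $W_n$ and $W_n^*$. For the widths this follows from (4). For honesty, let $p_j\to p$ pointwise. A closed interval that contains infinitely many $p_j(x)$ contains $p(x)$, so (4) and Fatou's lemma apply.

*Proof of Theorem 1:* The last statement is Lemma 3.

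*Step 1: lower bound.* Let B be pointwise honest and $x\in N_s$. By Lemma 2 and (4), $\mathsf P_{p_s}\{u\in B(x)\}\ge1-\alpha$ for all $u\in(0,1)$. By (5), the expected mean width under $p_s$ is at least $(1-\alpha)\mu(N_s)$. Since $p_s$ is a d-limit of elements of $P(E)$, (4) gives $W_n(\mu)\ge(1-\alpha)\mu(N_s)$.

*Step 2: upper bound.* Consider the functions $(y-p_\theta(x))\operatorname{sign}(\vartheta x)$ with $\theta,\vartheta\in E'$. Let Γ be the supremum of the absolute differences between their sample means and their expectations. Since

$$p_\theta(x)=\int_0^11_{\{\theta x>\phi^{-1}(u)\}}\,\mathrm du,$$

Γ is at most four times the corresponding supremum over a class of sets of VC dimension $O(k)$. Hence $\mathsf E\Gamma\le C\sqrt{k/n}$ for every distribution (see [8], Chapters 3 and 4). So there are $r_n\to0$, not depending on μ or p, with $\mathsf P\{\Gamma>r_n\}\le r_n$.

For $q\in P(E)$ put

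$$S(q)=\sup_\vartheta\Big|\frac1n\sum_{i=1}^n(Y_i-q(X_i))\operatorname{sign}(\vartheta X_i)\Big|.$$

Then $S(p)\le\Gamma$. Taking for ϑ the difference of the parameters of p and q gives $d(p,q)\le S(q)+\Gamma$. In particular, an approximate minimizer of S has risk $O(\sqrt{k/n})$, as mentioned in Section I.

Let n be so large that $r_n<\alpha$. Let $B(x)$ be the smallest closed interval containing $\{q(x)\mid S(q)\le r_n\}$, and replace the whole band by the empty one, independently, with probability $\alpha-r_n$. This band is simultaneously honest. Its expected mean width is at most

$$(1-\alpha+r_n)\big(r_n+\Delta(p,2r_n)\big).$$

Lemma 4 completes the proof. ■

## IV. The band $\hat B$

The next lemma bounds the probability that many random convex sets have a common point. Its bound does not depend on how complicated the sets are, which is why no $\log n$ appears in Theorem 2.

**Lemma 5.** *Let $K\subset E'$ be closed and convex, and let $m\ge2k$. Let $A_1,\dots,A_{2m}$ be independent random closed convex sets with $\mathsf P\{\theta\in A_j\}\le\beta$ for all $\theta\in K$ and all j. Then*

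$$\mathsf P\{\text{some }\theta\in K\text{ belongs to at least }m\text{ of the sets}\}\le(9\sqrt\beta)^m.$$

*Proof:* We may suppose that $\beta\le1$. Fix a Euclidean norm. For a set of indices J, let $\theta_J$ be the unique point of least norm in $K\cap\bigcap_{j\in J}A_j$, if this set is nonempty.

Suppose that $|J|=m$ and $\theta_J$ exists. The convex sets $K\cap\{\|\theta\|<\|\theta_J\|\}$ and $A_j$, $j\in J$, have no common point. By Helly's theorem, some $k+1$ of them have no common point. The first set must be among these, since the others all contain $\theta_J$. Hence $\theta_J=\theta_L$ for some $L\subset J$ with $|L|=k$.

For fixed $L\subset J$, the point $\theta_L$ is independent of the sets $A_j$, $j\in J\setminus L$. It therefore exists and lies in all of them with probability at most $\beta^{m-k}\le\beta^{m/2}$. There are at most $3^{2m}$ pairs $(L,J)$. ■

*Proof of Theorem 2:* Write $p=p_{\theta_0}$. Each $\ell_j$ is continuous and concave, so its upper level sets are closed and convex.

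1) Condition on the $X_i$ and put $A_j=\{\theta\mid\ell_j(\theta)\ge\ell_j(\theta_0)+7\}$. Likelihood ratios have mean 1, so Markov's inequality gives $\mathsf P\{\theta\in A_j\}\le\mathrm e^{-7}$. By Lemma 5 with $K=E'$, the probability of rejecting $\theta_0$ is at most $(9\mathrm e^{-7/2})^m\le\mathrm e^{-m}\le\alpha$.

2) Put $\epsilon=8(4m+t)/n$. If $n<2m$, then $\epsilon>1$ and there is nothing to prove. Otherwise the block size b is at least $n/(4m)$. Now put

$$A_j=\{\theta\mid\ell_j(\theta)\ge\ell_j(\theta_0)-7\}.$$

Taking $\theta'=\theta_0$ in (2) shows that each $\theta\in\hat\Theta$ belongs to at least m of these sets.

Fix $u>\max I_p(x,\epsilon)$ and let $K=\{\theta\mid p_\theta(x)\ge u\}$. This set is closed and convex, and $h^2(p,p_\theta)>\epsilon$ on it. Hence, for $\theta\in K$,

$$\mathsf P_p\{\theta\in A_j\}\le\mathrm e^{7/2}\,\mathsf E_p\mathrm e^{(\ell_j(\theta)-\ell_j(\theta_0))/2}=\mathrm e^{7/2}\big(1-h^2(p,p_\theta)\big)^b\le\mathrm e^{7/2-b\epsilon}.$$

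Since $\log9+7/4<4$, Lemma 5 yields

$$\mathsf P_p\{\hat\Theta\cap K\ne\emptyset\}\le\mathrm e^{4m-mb\epsilon/2}\le\mathrm e^{4m-n\epsilon/8}=\mathrm e^{-t}.$$

Let u decrease to $\max I_p(x,\epsilon)$, and treat the lower endpoint in the same way.

3) By honesty and (4), each point of (1) belongs to $B(x)$ with $\mathsf P_p$-probability at least $1-\alpha-\sqrt{2n\epsilon}$. The second inequality now follows from (5). For the first, apply this bound to two points of (1) and let them tend to its endpoints. ■

## V. Halfspaces under log-concave distributions

In this section and the next we work under the assumptions of Theorem 3. The distribution $\tilde\mu$ of V is then log-concave.

We use the following facts (see [16] and [1], Section 3). Marginals of log-concave distributions are log-concave. On the line, so are their distribution and survival functions. An isotropic log-concave density, that is, one with mean zero and identity covariance, is bounded by 1 on the line. In the plane it satisfies

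$$c_11_{\{|v|\le1/9\}}\le\rho(v)\le C_1\mathrm e^{-c_1|v|}\tag{6}$$

with absolute constants $c_1,C_1$.

Let U have a log-concave density and $a=\mathsf P\{U>0\}\in(0,1)$. Multiplying U by a positive number, we can make its density at 0 equal to a. We then call U *normalized*. The tangents at 0 to the logarithms of the survival and distribution functions give

$$\mathsf P\{U>t\}\le a\mathrm e^{-t}\quad(t\in\mathbb R),\qquad\mathsf P\{U\le-1\}\le(1-a)\mathrm e^{-a/(1-a)}.\tag{7}$$

Let $D_Z$ denote depth with respect to the distribution of Z. A halfspace containing $(z,y)$ contains the product of a halfspace containing z and a half-line containing y. Therefore

$$D_Z(z)\min(\phi(y),1-\phi(y))\le D(z,y)\le D_Z(z).\tag{8}$$

**Lemma 6.** *For all $\epsilon>0$, $w(2\epsilon)\le\mathrm e^4w(\epsilon)$. Consequently, $R(t\epsilon)\le\mathrm e^4t^6R(\epsilon)$ for $t\ge1$.*

*Proof:* Fix z and put $g(y)=D(z,y)$. We claim that $g(y+4\operatorname{sign}y)\le g(y)/2$ for $y\ne0$. If $a=D_Z(z)$ is zero, this is clear from (8), so let $a>0$.

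Since Z has a density, there is an affine function U with $U(z)=0$ and $\mathsf P\{U(Z)>0\}=a\le1/2$. Normalize $U(Z)$. The halfspace $\{(z',y)\mid2U(z')\ge y+4\}$ contains $(z,-4)$. By (7), its probability is at most

$$a\mathrm e^{-2}\,\mathsf E\mathrm e^{-\xi/2}=a\mathrm e^{-2}\pi/2\le a/4.$$

By the symmetry of ξ and by (8), $g(\pm4)\le g(0)/2$. The function g is log-concave, being an infimum of log-concave functions. Thus $g(y+4)g(0)\le g(y)g(4)$ for $y>0$, and similarly for $y<0$. This proves the claim.

The injective map $y\mapsto y+4\operatorname{sign}y$ sends $\{g\le2\epsilon\}$ into $\{g\le\epsilon\}$. It lowers the logistic density by a factor of at most $\mathrm e^4$. Integration over y and z gives the first statement. The second follows because $\mathrm e^4<2^6$. ■

For a nonconstant affine function f on $\mathbb R^k$, let $\operatorname{Dis}(f,\delta)$ be the union of the sets $\{fg<0\}$ over all nonconstant affine g with $\tilde\mu\{fg<0\}\le\delta$. Balcan and Long [1] bounded such sets for halfspaces through the mean by projecting onto planes. We need halfspaces of arbitrarily small probability, and we reach them by first changing the measure.

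**Lemma 7.** *There is an absolute $c_0>0$ with the following property. If $a=\tilde\mu\{f>0\}\in(0,1/2]$ and $0<\delta\le c_0a$, then*

$$\tilde\mu(\operatorname{Dis}(f,\delta))\le C\sqrt k\,\delta+w(C\delta^2/a).$$

*The second term can be omitted if $\delta\le c_0a/\sqrt k$.*

*Proof:* Write $\eta=\delta/a$ and $\operatorname{Dis}=\operatorname{Dis}(f,\delta)$, and normalize $f(V)$.

*Step 1: change of measure.* Let $f^-=\max(-f,0)$ and define the log-concave probability measure $\nu=\zeta^{-1}\mathrm e^{-2f^-}\tilde\mu$. By (7),

$$\zeta=\int_0^\infty2\mathrm e^{-2t}\tilde\mu\{f>-t\}\,\mathrm dt\in[a,2a],\qquad\tilde\mu\{-1<f<0\}\ge a/2 .$$

So both $\{f>0\}$ and $\{f<0\}$ have ν-measure at least $\mathrm e^{-2}/4$. Choose affine coordinates $v=(v_1,v')$ in which ν is isotropic and $f=\sigma(v_1-t_0)$ with $\sigma>0$. By Chebyshev's inequality, $|t_0|\le C$.

For a unit vector $e\in\mathbb R^{k-1}$, let ρ be the density of $(v_1,\langle e,v'\rangle)$ under ν. We show that

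$$\rho\ge c\quad\text{on }[t_0-r,t_0+r]\times[t_1-r,t_1+r],\tag{9}$$

where $r>0$ is absolute and $|t_1|\le C$.

Take an open side of the line $\{v_1=t_0\}$ that does not contain the origin. After removing a thin strip along the line and the complement of a large disc, it still has mass at least c. So it contains a point of norm at most C, at distance at least c from the line, where $\rho\ge c$. By (6) and log-concavity, $\rho\ge c$ on the convex hull of this point and the disc of radius $1/9$ about the origin. This hull contains a square as in (9).

It follows that the density of $v_1$ at $t_0$ lies in $[c,1]$. That density equals $\sigma a/\zeta$, so $c\le\sigma\le2$.

*Step 2: location of* Dis. Let $\tilde\mu\{fg<0\}\le\delta$, so that $\nu\{fg<0\}\le\eta$. Choose e such that g depends only on $v_1$ and $\langle e,v'\rangle$. If the coefficient of $v_1$ in g were nonpositive, then $\{fg<0\}$ would cover at least half of the square in (9). This is impossible when $c_0$ is small. After rescaling g, we may thus write

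$$g=f+\sigma\big(g_0+g_1(\langle e,v'\rangle-t_1)\big).$$

The part of the square on which $fg<0$ has area

$$\int_{-r}^r\min(r,|g_0+g_1t|)\,\mathrm dt\ge c\min(1,|g_0|+|g_1|).$$

Hence $|g_0|+|g_1|\le C\eta$ when $c_0$ is small. Since $fg<0$ implies $|f|\le|g-f|$, there is an absolute $C_2$ such that

$$|f(v)|\le C_2\eta(1+|v'|)\quad\text{for all }v\in\operatorname{Dis}.\tag{10}$$

Put $\kappa=C_2\eta\sqrt k$ and $\tau=c_1/2$.

*Step 3: the case $\kappa\le\tau/4$.* For small $c_0$, this case includes $\delta\le c_0a/\sqrt k$. Let $N=|v'|/\sqrt{k-1}$. By (10), the indicator of Dis is at most $\exp(\tau(1+N)-\tau|f|/\kappa)$. The function $t\mapsto\cosh(\tau\sqrt t)$ is convex, so

$$\mathrm e^{\tau N}\le\frac2{k-1}\sum_{i=2}^k\cosh(\tau v_i).$$

Also, $\tilde\mu\le2a\,\mathrm e^{2|f|}\nu$ and $2\le\tau/(2\kappa)$. Applying (6) to the pairs $(v_1,v_i)$, we obtain

$$\tilde\mu(\operatorname{Dis})\le Ca\max_{i\ge2}\int\mathrm e^{-\tau|f|/(2\kappa)}\cosh(\tau v_i)\,\mathrm d\nu\le Ca\kappa\le C\sqrt k\,\delta .$$

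*Step 4: the case $\kappa>\tau/4$.* Now $a\le C\sqrt k\,\delta$, so (7) gives $\tilde\mu\{|f|\le1\}\le\mathrm ea\le C\sqrt k\,\delta$. It remains to bound the depth of a point $v_*\in\operatorname{Dis}$ with $|f(v_*)|>1$. Put

$$e=v_*'/|v_*'|,\qquad\psi(v)=\langle e,v'\rangle+4f(v)/\tau,\qquad G=\{\psi\ge\psi(v_*)\}.$$

For small $c_0$, (10) shows that $v_*'\ne0$ and

$$\psi(v_*)\ge|f(v_*)|\Big(\frac1{C_2\eta}-1-\frac4\tau\Big)\ge\frac1{2C_2\eta}.$$

By (6), $\int\psi^4\mathrm d\nu\le C$, so $\nu(G)\le C\eta^4$. On G we have $\psi>0$, and hence $4f^-\le\tau|\langle e,v'\rangle|$. By the Cauchy–Schwarz inequality and (6),

$$D(v_*)\le\tilde\mu(G)\le2a\Big(\int\mathrm e^{\tau|\langle e,v'\rangle|}\mathrm d\nu\Big)^{1/2}\nu(G)^{1/2}\le Ca\eta^2=C\delta^2/a.$$

Such points have total measure at most $w(C\delta^2/a)$. ■

## VI. Rates

Denote $\omega(p,\epsilon)=\int|I_p(x,\epsilon)|\,\mu(\mathrm dx)$.

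**Lemma 8.** *For all $\epsilon>0$, $\ cR(\epsilon)\le\sup_{p\in P(E)}\omega(p,\epsilon)\le CR(\epsilon)$.*

*Proof:* Associate with $p=p_\theta$ the affine function $f_p(z,y)=\theta(1,z)-y$. Since $\phi(\xi)$ is uniform on $(0,1)$,

$$\tilde\mu\{f_p>0\}=\int p\,\mathrm d\mu,\qquad\tilde\mu\{f_pf_q<0\}=d(p,q).$$

*Step 1: upper bound.* By symmetry, suppose that $a=\int p\,\mathrm d\mu\le1/2$. We have $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$. So $h^2(p,q)\le\epsilon$ implies

$$d(p,q)\le\delta:=2\sqrt{2a\epsilon}+2\epsilon.$$

Therefore $\omega(p,\epsilon)\le\tilde\mu(\operatorname{Dis}(f_p,\delta))$.

Let $C_3$ be a large absolute constant. If $a\le C_3\epsilon$, each point of $\operatorname{Dis}(f_p,\delta)$ lies in a halfspace of measure at most $a+\delta\le C\epsilon$. Then $\omega(p,\epsilon)\le w(C\epsilon)$. If $a>C_3\epsilon$, then $\delta\le5\sqrt{a\epsilon}\le c_0a$, and Lemma 7 gives $\omega(p,\epsilon)\le C\sqrt{k\epsilon}+w(C\epsilon)$. In both cases we conclude by Lemma 6 and the bound $\omega\le1$.

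*Step 2: the term $w(\epsilon)$.* Let $D(z,y)<\epsilon/2$. Since V has a density, some hyperplane through $(z,y)$ of the form $\{f_q=0\}$ cuts off mass less than $\epsilon/2$. Then $q(1,z)=\phi(y)$, and either $\int q\,\mathrm d\mu<\epsilon/2$ or $\int(1-q)\,\mathrm d\mu<\epsilon/2$.

Fix a constant function $p\in P(E)$ with $p\le\epsilon/2$. As $h^2\le d$, the value $\phi(y)$ belongs to $I_p(x,\epsilon)\cup I_{1-p}(x,\epsilon)$, where $x=(1,z)$. Thus

$$\omega(p,\epsilon)+\omega(1-p,\epsilon)\ge w(\epsilon/4)\ge\mathrm e^{-8}w(\epsilon).$$

*Step 3: the term $\sqrt{k\epsilon}$.* By affine invariance, suppose that Z is isotropic. Let $p\equiv1/2$. For a unit vector e, the function $q(1,z)=\phi(\sqrt\epsilon\langle e,z\rangle)$ satisfies $h^2(p,q)\le2\int(q-1/2)^2\mathrm d\mu\le\epsilon$. Choosing e parallel to z gives

$$|I_p((1,z),\epsilon)|\ge c\min(1,\sqrt\epsilon\,|z|).$$

We have $\mathsf E|Z|^2=k-1$ and $\mathsf E|Z|^4\le C(k-1)^2$. The Paley–Zygmund inequality now gives $\omega(p,\epsilon)\ge c\min(1,\sqrt{k\epsilon})$. ■

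*Proof of Theorem 3:* Apply part 3 of Theorem 2 with $\epsilon=(1-\alpha)^2/(8n)$ and integrate over x. Lemmas 8 and 6 give the lower bound.

For the upper bound, put $\epsilon_j=8(4m+j)/n$. By part 2 of Theorem 2, the least integer $J\ge0$ with $\hat B(x)\subset I_p(x,\epsilon_J)$ satisfies $\mathsf P_p\{J\ge j\}\le2\mathrm e^{1-j}$. Hence, by Lemmas 8 and 6,

$$\mathsf E_p\int|\hat B(x)|\,\mu(\mathrm dx)\le\sum_{j\ge0}2\mathrm e^{1-j}\omega(p,\epsilon_j)\le CR(m/n)\le C_\alpha R(k/n).\tag{11}$$

The last statement of the theorem follows from Lemma 6. ■

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold for both $W_n(\mu)$ and $W_n^*(\mu)$.*

1) *For fixed k, the width is of order $n^{-\min(1/2,\,2/k)}$ if Z is uniform in a ball. It is of order $n^{-1/2}$ if Z is uniform in a cube or Gaussian.*

2) *If Z is Gaussian and $k=k_n\to\infty$, the width tends to 0 if and only if $(\log n-k/2)/\sqrt k\to\infty$.*

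3) *For every log-concave Z, the width is at least $c_\alpha$ when $n\le c\mathrm e^{ck}$.*

*Proof:* By (8),

$$\mathsf P\{D_Z(Z)\le\epsilon\}\le w(\epsilon)\le\mathsf E\min\big(1,2\epsilon/D_Z(Z)\big).\tag{12}$$

1) In the unit ball of $\mathbb R^{k-1}$, $D_Z(z)$ is of order $(1-|z|)^{k/2}$. So both bounds in (12) are of order $\epsilon^{2/k}$ for $k\ge3$, and they are $O(\epsilon\log(1/\epsilon))$ for $k=2$. In the unit cube, $D_Z(z)\ge\prod_i\min(z_i,1-z_i)$. For standard Gaussian Z, $D_Z(z)=\Phi(-|z|)$, where Φ is the normal distribution function. In these two cases $\mathsf ED_Z(Z)^{-2/3}<\infty$, so $w(\epsilon)=O(\epsilon^{2/3})$.

2) We have $-\log D_Z(Z)=|Z|^2/2+O_{\mathsf P}(\log k)$, and $(|Z|^2-k)/\sqrt k$ has a nondegenerate normal limit. If the condition holds, then $nD_Z(Z)/k\to\infty$ in probability and $k^2/n\to0$, so $R(k/n)\to0$. Otherwise $\mathsf P\{D_Z(Z)\le1/n\}$ stays away from 0 along a subsequence.

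3) By [4], $\mathsf ED_Z(Z)\le C\mathrm e^{-ck/L^2}$, where L is the isotropic constant of Z. By [14], $L\le C$. Markov's inequality and (12) give $w(1/n)\ge1/2$ in the stated range. ■

**Proposition 1.** *If Z is standard Gaussian and $n\ge4k^2$, then $W_n^*(\mu)\ge c_\alpha k/\sqrt n$.*

*Proof:* Put $j=k-1$, $r=\sqrt{j/n}$ and $L=2/(1-\alpha)$. Let Q be the ball of radius r about the origin in $\mathbb R^j$. For a simultaneously honest B, define the random compact convex set

$$K=\{a\in Q\mid\phi(\langle a,z\rangle)\in B(1,z)\text{ for all }z\}.$$

Draw a uniformly from Q and generate the sample from $p(1,z)=\phi(\langle a,z\rangle)$. Let A be the event that $a\in K$ and $\operatorname{vol}K\le\mathrm e^{-Lj}\operatorname{vol}Q$.

If the sample were instead generated from $p\equiv1/2$, independently of a, then A would have probability at most $\mathrm e^{-Lj}$. The Kullback–Leibler divergence of the first joint law from the second is at most $nr^2/8=j/8$. By Fano's inequality,

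$$\mathsf P(A)\le\frac{j/8+\log2}{Lj}\le\frac{1-\alpha}2 .$$

Since $\mathsf P\{a\in K\}\ge1-\alpha$, we have $\operatorname{vol}K>\mathrm e^{-Lj}\operatorname{vol}Q$ with probability at least $(1-\alpha)/2$. In that case Urysohn's inequality shows that the width of K, averaged over directions, is at least $2\mathrm e^{-L}r$.

If $|z|\le2\sqrt j\le1/r$, then $|B(1,z)|$ is at least $\phi'(1)|z|$ times the width of K in the direction of z. The direction of Z is uniform and independent of $|Z|$, and $\mathsf E|Z|1_{\{|Z|\le2\sqrt j\}}\ge c\sqrt j$. So the expected mean width, averaged over a, is at least $c_\alpha r\sqrt j$. ■

Suppose that some simultaneously honest bands satisfied part 2 of Theorem 2 for all n, with a number $m'\ge1$ in place of m. For Gaussian Z and large n, the argument for (11) would give $W_n^*(\mu)\le C\sqrt{km'/n}$. Proposition 1 then forces $m'\ge c_\alpha k$. Thus the order of the factor k in Theorem 2 cannot be improved.

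## VII. Discussion

The formula for γ makes (C) easy to check. If μ is purely atomic, then $X_0$ almost surely reappears in the sequence, so $\gamma(\mu)=0$. If μ has a density, the sample cone almost surely contains the interior of the closed convex cone generated by the support of $X^s$. The boundary of that cone is null, so again $\gamma(\mu)=0$. This recovers the sufficient condition found in [13].

The counterexample in [13] is a distribution on a circle, but (C) also fails in common models. Suppose that the first three coordinates of X are $1,T,T^2$, where T has no atoms. Let s be the sign of the first nonzero coordinate. A relation $X_0=\sum a_iX_i$ with $a_i\ge0$ would imply

$$\sum a_i=1,\qquad\sum a_i(T_i-T_0)^2=0,$$

which has probability 0. Hence $\gamma(\mu)=1$ and $W_n(\mu)=1-\alpha$ for all n. In worst-case mean width, no honest method improves on reporting $[0,1]$ with probability $1-\alpha$. Yet p can be estimated in d at the rate $\sqrt{k/n}$.

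These are worst-case statements, and $\hat B$ adapts to easier p. In the setting of Theorem 3, let a be the probability of the rarer class. The last part of Lemma 7, used as in Lemma 8, gives $\omega(p,\epsilon)\le C\sqrt{ka\epsilon}$ whenever $a\ge Ck\epsilon$. So for log-concave covariates the slow rates come only from very rare classes, which may be concentrated in a small cap that the sample has missed.

Two questions remain. For pointwise honest intervals in growing dimension, Theorem 3 leaves a factor k in the sample size, which Proposition 1 does not address. Also, rule (2) involves exponentially many subsets of blocks, and we do not know whether a band with the properties in Theorem 2 can be computed in time polynomial in k and n.

## References

[1] M.-F. Balcan, P.M. Long, *Active and passive learning of linear separators under log-concave distributions*, COLT, 2013; arXiv:1211.1082.

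[2] I. Bárány, D.G. Larman, *Convex bodies, economic cap coverings, random polytopes*, Mathematika 35, 1988.

[3] R.F. Barber, *Is distribution-free inference possible for binary regression?*, Electronic Journal of Statistics 14, 2020.

[4] S. Brazitikos, A. Giannopoulos, M. Pafis, *Half-space depth of log-concave probability measures*, Probability Theory and Related Fields 188, 2024.

[5] T.T. Cai, M.G. Low, Y. Xia, *Adaptive confidence intervals for regression functions under shape constraints*, Annals of Statistics 41, 2013.

[6] G.C. Calafiore, M.C. Campi, *The scenario approach to robust control design*, IEEE Transactions on Automatic Control 51, 2006.

[7] H. Chardon, R. Pathak, N. Zhivotovskiy, *Beyond modern asymptotics for log-likelihood ratios in logistic regression*, arXiv:2608.02507, 2026.

[8] L. Devroye, G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

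[9] D.L. Donoho, R.C. Liu, *Geometrizing rates of convergence, II*, Annals of Statistics 19, 1991.

[10] R. El-Yaniv, Y. Wiener, *On the foundations of noise-free selective classification*, Journal of Machine Learning Research 11, 2010.

[11] S. Hanneke, *Activized learning: transforming passive to active with improved label complexity*, Journal of Machine Learning Research 13, 2012.

[12] W.W. Hauck, *A note on confidence bands for the logistic response curve*, The American Statistician 37, 1983.

[13] A. Kazakeviciute, M. Olivo, *A study of logistic classifier: uniform consistency in finite-dimensional linear spaces*, Journal of Mathematics, Statistics and Operations Research 3(2), 2016.

[14] B. Klartag, J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geometric and Functional Analysis 35, 2025.

[15] J. Lee, S.-Y. Yun, K.-S. Jun, *A unified confidence sequence for generalized linear models, with applications to bandits*, NeurIPS, 2024.

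[16] L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures and Algorithms 30, 2007.

[17] G. Lugosi, S. Mendelson, *Risk minimization by median-of-means tournaments*, Journal of the European Mathematical Society 22, 2020.

[18] J.W. Pratt, *Length of confidence intervals*, Journal of the American Statistical Association 56, 1961.
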